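\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[many]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\tcolorboxenvironment{theorem}{colback=blue!2,colframe=blue!10,breakable}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\mbB}{\mathbf B}
\newcommand{\hV}{\widehat V}
\newcommand{\bV}{\overline V}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\argmax}{arg\,max}
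\DeclareMathOperator{\osc}{osc}

\title{\bf Value Function Regularity and Optimal Adapted Controls for Drift-Controlled Systems with Nondegenerate Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study drift control of rough differential equations driven by fractional Brownian motion with Hurst index $H\in(1/4,1)$, over controls adapted to the noise. The diffusion is $C_b^\infty$, the drift and running cost are bounded, and the drift and costs have bounded Lipschitz state gradients. Nothing is assumed convex in the state. First, we prove that near every initial state where the diffusion matrix is onto, the value function at time zero is of class
$$
C^\beta\qquad\text{for every }\beta<1+1/H.
$$
In particular it is $C^2$. The exponent is sharp for every $H$. Second, suppose also that the control set is compact and convex, the drift is affine in the control, and the running cost is strongly convex in the control, with a state gradient that is Lipschitz in the control. Then every such initial state has exactly one optimal adapted control, and all minimizing sequences converge to it. The conditional expectation of its rough adjoint is minus the gradient of the random value function. Under a constraint qualification, existence and uniqueness extend to terminal constraints in expectation. For $H\ne1/2$, the regularity can fail at positive times, and it can fail at time zero for Riemann--Liouville noise.
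\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and Main Results}

A maximum principle describes an optimal control whose existence is taken for granted. If the problem is not convex in the state and the controls must be adapted to a given noise, existence is a serious question. Minimizing sequences need not be compact, and their limits in law may use randomness that the noise does not contain. The standard theorems therefore assume a linear-convex structure or enlarge the probability space \cite[Chapter 2]{YZ}.

For uniformly elliptic Brownian noise, parabolic theory settles the question. The Hamilton--Jacobi--Bellman (HJB) equation has a classical solution \cite{FR}, its gradient defines an optimal feedback, and the closed-loop equation has a strong solution \cite{Ver}. The same regularity gives global solvability of forward-backward systems \cite{Del}.

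Much less is known for fractional Brownian motion (fBM). The pathwise theory \cite{DFG,AC,FHTZ} fixes the rough signal, so the controls may depend on its future. For adapted controls, Han, Hu and Song \cite{HHS} proved a Pontryagin maximum principle (PMP) for $H>1/2$. Lew \cite{Lew}, extending \cite{Lew0}, recently proved one for Gaussian rough paths: an optimal control maximizes the Hamiltonian evaluated at $\E[\mathbf p_t\mid\F_t]$, where $\mathbf p$ is a pathwise adjoint. Dynamic programming leads to path-dependent or stochastic HJB equations \cite{VZ,HHL}, and signature controls approximate the optimal cost \cite{BBHRN}. Directional smoothing and feedback controls are available for certain lifted delay and Volterra equations \cite{GM,BdF}. To our knowledge, the following question has remained open for nonconvex problems with $H\neq1/2$.
\textit{Does fractional noise make the value function smooth, and does the adapted control described by the rough PMP exist at a prescribed initial state?}

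We answer both parts affirmatively under the assumptions below. The noise only has to be nondegenerate at the initial point.

\paragraph{Problem setting and main results.}
Let $B$ be the canonical $d$-dimensional fBM on $\Omega=C_0([0,T],\R^d)$, with independent components and Hurst index $H\in(1/4,1)$. Let $(\F_t)$ be its completed natural filtration and $\mbB$ its canonical geometric lift. Let $\U$ be the set of progressively measurable processes with values in a nonempty Borel set $U\subseteq\R^m$. We consider
\begin{equation}\label{OCP}\tag{\textbf{OCP}}
\begin{cases}
\displaystyle\min_{u\in\U}&\displaystyle J(x_0,u):=\E\Big[\int_0^Tf(t,x_t,u_t)\dd t+g(x_T)\Big]\\[2mm]
\ \text{s.t.}&\dd x_t=b(t,x_t,u_t)\dd t+\sigma(t,x_t)\dd\mbB_t,\qquad x_0\in\R^n\text{ given}.
\end{cases}
\end{equation}
The value function and the set of nondegenerate initial states are
$$
V(x):=\inf_{u\in\U}J(x,u),\qquad \cO:=\{x\in\R^n:\operatorname{rank}\sigma(0,x)=n\}.
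$$

\begin{assumption}[Regularity of the data]\label{A1}
The maps $b$ and $f$ are bounded and Borel. The maps $b,f,g$ are differentiable in $x$, with gradients that are bounded and Lipschitz in $x$, uniformly in the other variables. The diffusion satisfies $\sigma\in C_b^\infty([0,T]\times\R^n,\R^{n\times d})$.
\end{assumption}

\paragraph{Regularity.} The first result needs no convexity of any kind.

\begin{theorem}[Sharp regularity of the value function]\label{thm:reg}
Let $H\in(1/4,1)$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Regularity}: Under Assumption \ref{A1}, $V\in C^\beta_{\rm loc}(\cO)$ for every $\beta<1+1/H$. In particular, $V\in C^2(\cO)$.
\item \textbf{Sharpness}: There is a scalar problem satisfying Assumption \ref{A1}, with $\cO=\R$, such that $V$ is not $C^\beta$ near $0$ for any $\beta>1+1/H$.
\end{enumerate}
\end{theorem}

For $H=1/2$, this is the $C^{2,\alpha}$ regularity familiar from semilinear HJB equations. For $H\ne1/2$, the mechanism is different. The conditional value function at a positive time can have a kink even if $\sigma$ is nondegenerate at that time. If fBM is replaced by the Riemann--Liouville process, $V$ itself can have a kink in $\cO$. Both examples are in Section \ref{sec:fail}. What we use is that the initial piece of an fBM path contains an independent Gaussian variable that acts on the later dynamics almost like a random initial condition.

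\paragraph{Existence.} The second result needs convexity in the control only.

\begin{assumption}[Convexity in the control]\label{A2}
The set $U$ is compact and convex. The drift is $b(t,x,v)=b_0(t,x)+G(t,x)v$, with $G$ bounded and Lipschitz in $x$ uniformly in $t$. For some $\lambda>0$, the maps $v\mapsto f(t,x,v)-\frac\lambda2|v|^2$ are convex and continuous. The gradient $\nabla_xf$ is Lipschitz in $v$, uniformly in $(t,x)$.
\end{assumption}

Let $V_t(x)$ be the least conditional expected cost, given $\F_t$, from state $x$ at time $t$ (Section \ref{sec:value}). Given a control $u$ with trajectory $x$, let $-\mathbf p_t$ be the gradient at $x_t$ of the pathwise cost on $[t,T]$ with respect to the state at time $t$, with $u$ held fixed. In the setting of \cite{Lew}, the rough duality identity proved there shows that $\mathbf p$ is the rough adjoint with multiplier $\mathfrak p_0=-1$.

\begin{theorem}[Existence and uniqueness of the optimal adapted control]\label{thm:ex}
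Let $H\in(1/4,1)$, let Assumptions \ref{A1} and \ref{A2} hold, and let $x_0\in\cO$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Existence and Uniqueness}: \eqref{OCP} has exactly one optimal control $u^*\in\U$, up to $(\dd t\otimes\Prob)$-null sets.
\item \textbf{Stability}: If $J(x_0,u^j)\to V(x_0)$, then $u^j\to u^*$ in $L^2([0,T]\times\Omega)$.
\item \textbf{Bridge to the Value Function}: Let $x^*$ and $\mathbf p$ be the trajectory and the adjoint of $u^*$. Almost surely, $V_t$ is differentiable at $x^*_t$ for all $t$. For each $t$, almost surely,
$$\E[\mathbf p_t\mid\F_t]=-\nabla V_t(x^*_t).$$
\item \textbf{Feedback Form}: For $(\dd t\otimes\Prob)$-almost every $(t,\omega)$,
$$u^*_t=\argmax_{v\in U}\big\{-\nabla V_t(x_t^*)\cdot b(t,x^*_t,v)-f(t,x^*_t,v)\big\}.$$
\end{enumerate}
\end{theorem}

Thus, under these assumptions, the forward-backward system of the rough PMP is solvable on every horizon, with no monotonicity or smallness condition. The diffusion may degenerate arbitrarily away from $(0,x_0)$, so even the case $H=1/2$ goes beyond the uniformly parabolic theory. By (ii), any numerical method that produces adapted controls with convergent costs $J(x_0,u^j)\to V(x_0)$ also produces convergent controls.

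\paragraph{Paper outline.}
\begin{itemize}[leftmargin=5mm]
\item Section \ref{sec:background} collects facts on rough flows and random value functions. Two standard lemmas are proved in Appendix \ref{app}.
\item Section \ref{sec:reg} proves Theorem \ref{thm:reg}(i). After time $s$, the mean value function is smooth at scale almost $s^H$, up to a negligible error. Semiconcavity bounds the effect of the control before time $s$ by second differences of the same mean value function. This gains almost $1/H-1$ derivatives and can be iterated. The use of finite differences with a short Gaussian time step is borrowed from work on densities \cite{FP,DR}.
\item Section \ref{sec:ex} proves Theorem \ref{thm:ex}. The feedback depends on the past of the noise, so regularization results for deterministic drifts, such as \cite{CG}, do not apply to it. Instead, a supermartingale carries the second-order bound on $V$ along nearly optimal trajectories and prevents them from separating. This is a stochastic counterpart of the propagation of regularity along minimizers in deterministic control \cite{CS,CFS}.
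\item Section \ref{sec:app} treats terminal constraints, proves Theorem \ref{thm:reg}(ii), and gives the counterexamples mentioned above.
\end{itemize}

\paragraph{Outlook.}
We do not treat unbounded drifts, controlled diffusions, or bracket conditions in place of the rank condition. Our uniqueness statement concerns global minimizers and says nothing about other solutions of the PMP system. We also do not prove convergence of the shooting method proposed in \cite{Lew}.

\section{Background}\label{sec:background}

\textbf{Notations}. Assumption \ref{A1} is in force in Sections \ref{sec:background}--\ref{sec:ex}. We write $C$ for a deterministic constant, and $K\geq1$ for a random variable with finite moments of all orders. Both may change from line to line. They never depend on the controls, the time variables, or the parameters that are sent to a limit. The filtration $(\F_t)$ is that of a Brownian motion $W$ \cite[Section 5.1]{Nua}. Hence it is right-continuous, $\F_0$ is trivial, and martingales are continuous. By Doob's inequality, $\sup_t\E[K\mid\F_t]$ is again a variable of type $K$.

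We write $\Delta_zF(y)=F(y+z)-F(y)$ and use the characterization of H\"older spaces by differences \cite{Tri}. Suppose that $F$ is bounded and continuous on a ball, that $k>\alpha$, and that $|\Delta_z^kF|\le C|z|^\alpha$ there for small $z$. Then $F$ is $C^\beta$ on smaller balls for each $\beta<\alpha$, with a norm controlled by these bounds. Conversely, $F\in C^\beta$ with $\beta<k$ implies $|\Delta^k_zF|\le C|z|^\beta$ locally.

\subsection{Rough SDEs and the flow of the noise}

Let $\Phi_{s,t}$ be the flow of $\dd x=\sigma(t,x)\dd\mbB$, and let $\Phi_t=\Phi_{0,t}$. For a suitable $p\in(2,4)$ with $p>1/H$, put $w(s,t)=\|\mbB\|^p_{p\text{-var};[s,t]}+t-s$, using the homogeneous norm. We use three known facts.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} If $w(s,t)\le2$, then $\|\Phi_{s,t}^{\pm1}-\mathrm{id}\|_{C_b^k}\le C_k\,w(s,t)^{1/p}$ for every $k$ \cite[Chapters 10--11]{FV}.
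\item\label{R2} The interval $[0,T]$ splits into a random number $N$ of intervals on which $w\le2$, and $\E e^{cN}<\infty$ for all $c$ \cite{CLL}. Also, each $L^q$ norm of $\|\mbB\|_{p\text{-var};[0,s]}$ is $O(s^H)$, by scaling.
\item\label{R3} If $q$ is a smooth Cameron--Martin path, then almost surely the equation driven by $\mbB(\omega+q)$ is the equation driven by $\mbB(\omega)$ with the additional drift $\sigma(t,x)\dot q_t$ \cite[Chapters 9 and 15]{FV}.
\end{enumerate}
We handle the drift by the usual flow decomposition \cite{DFG,RS}. Set
\begin{gather*}
\widehat b(t,y,v)=\nabla\Phi_t(y)^{-1}b(t,\Phi_t(y),v),\qquad
\widehat\sigma(t,y)=\nabla\Phi_t(y)^{-1}\sigma(t,\Phi_t(y)),\\
\widehat f(t,y,v)=f(t,\Phi_t(y),v).
\end{gather*}
The state is $x_t=\Phi_t(y_t)$, where $\dot y_t=\widehat b(t,y_t,u_t)$. Let $Y^u_{s,t}$ be the flow of this ordinary differential equation. The pathwise cost is
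$$
\cC_t(y,u)=\int_t^T\widehat f(r,Y^u_{t,r}(y),u_r)\dd r+g\big(\Phi_T(Y^u_{t,T}(y))\big).
$$

\begin{lemma}[Pathwise bounds]\label{lem:path}
Almost surely, for all $s\le t$ and all controls $u$:
\begin{enumerate}[label=(\alph*)]
\item $\Phi_t-\mathrm{id}$ and the first three derivatives of $\Phi_t^{\pm1}$ are bounded by $K$. Hence $\widehat b,\widehat f,\widehat\sigma$ are bounded by $K$ and $K$-Lipschitz in $y$.
\item $Y^u_{s,t}$, its inverse, and $\cC_t(\cdot,u)$ have gradients that are bounded by $K$ and $K$-Lipschitz.
\item If $\dot y_r=\widehat b(r,y_r,u_r)+e_r$ on $[s,t]$, then $|y_t-Y^u_{s,t}(y_s)|\le K\int_s^t|e_r|\dd r$.
\end{enumerate}
\end{lemma}

\subsection{Random value functions and semiconcavity}\label{sec:value}

A function $F$ on $\R^n$ is $\kappa$-semiconcave if $F-\frac\kappa2|\cdot|^2$ is concave. We denote its superdifferential by $\partial F$. It is nonempty, and it is a singleton exactly where $F$ is differentiable \cite{CS}. The next lemma is dynamic programming with random coefficients, as in \cite{Peng}.

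\begin{lemma}[Dynamic programming]\label{lem:dpp}
There is an adapted random field $\hV_t(y)$ that is right-continuous in $t$, $K$-Lipschitz and $K$-semiconcave in $y$, and satisfies $|\hV_t(0)|\le K$. For $t\le s$ and $\F_t$-measurable $\zeta\in L^2$,
\begin{align}
\hV_t(\zeta)&=\essinf_{u\in\U}\E[\cC_t(\zeta,u)\mid\F_t]\label{eq:def}\\
&=\essinf_{u\in\U}\E\Big[\int_t^s\widehat f(r,Y^u_{t,r}(\zeta),u_r)\dd r+\hV_s(Y^u_{t,s}(\zeta))\Bigm|\F_t\Big].\label{eq:dpp}
\end{align}
Both essential infima commute with expectation.
\end{lemma}

We define the conditional and the mean value functions by
$$
V_t=\hV_t\circ\Phi_t^{-1},\qquad \bV_t(y)=\E\hV_t(y).
$$
Then $V_0=\bV_0=V$, and the functions $\bV_t$ are Lipschitz uniformly in $t$.

For $r>0$ and the coordinate vectors $e^1,\dots,e^n$, put
\begin{align*}
D_rF(y)&=\sum_{i=1}^n\big(2F(y)-F(y+2\sqrt n\,re^i)-F(y-2\sqrt n\,re^i)\big),\\
\osc_rF(y)&=\operatorname{diam}\bigcup_{|y'-y|\le r}\partial F(y').
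\end{align*}
The following bound is linear in $F$, so it can be averaged.

\begin{lemma}[Oscillation of the gradient]\label{lem:osc}
If $F$ is $\kappa$-semiconcave, $\kappa\geq 0$, then
$$\osc_rF(y)\le 2r^{-1}D_rF(y)+(8n^2+2)\kappa r.$$
\end{lemma}
\begin{proof}
Subtract from the convex function $\frac\kappa2|\cdot-y|^2-F$ a supporting affine function at $y$, and call the result $P\ge0$. The sum of $P$ over the points $y\pm2\sqrt n\,re^i$ is $S=D_rF(y)+4n^2\kappa r^2$. Their convex hull contains the ball of radius $2r$ about $y$, so $0\le P\le S$ on that ball. Hence subgradients of $P$ on the ball of radius $r$ have norm at most $S/r$. This gives $\osc_rF(y)\le2S/r+2\kappa r$.
\end{proof}

\section{Proof of the Regularity Theorem}\label{sec:reg}

Fix exponents and integers
$$
1<\gamma_0<\gamma_1<\gamma_2<1/H,\qquad M\ge\frac5{\gamma_2-\gamma_1},\qquad k\ge\frac5{1-H\gamma_2}.
$$
To a small spatial step $z$, with $\delta=|z|$, we attach the times
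\begin{equation}\label{eq:scales}
s=\delta^{\gamma_1},\qquad a=\delta^{\gamma_2},\qquad\text{so that}\qquad a\ll s\ll\delta\ll a^H.
\end{equation}
Errors of order $\delta^5$ are negligible, because $1+1/H<5$.

\subsection{An almost constant Cameron--Martin direction}

\begin{lemma}\label{lem:ell}
There are $c>0$ and a smooth function $\ell:[0,\infty)\to\R$ with
\begin{equation}\label{eq:ell}
\ell(0)=0,\qquad \lim_{t\to\infty}\ell(t)=1,\qquad\int_t^\infty|\dot\ell(r)|\dd r\le C(1+t)^{-M},
\end{equation}
such that the following holds. Let $a\in(0,T]$, $\ell_a=\ell(\cdot/a)$ and $\nu=ca^H$. There is an $\F_a$-measurable vector $\xi\sim\mathcal N(0,\nu^2I_d)$, linear in $B$, such that $B-\xi\ell_a$ is independent of $\xi$, and $\xi(\omega+\theta\ell_a)=\xi(\omega)+\theta$ for all $\theta\in\R^d$.
\end{lemma}

\begin{proof}
Let $R(t,r)=\frac12(t^{2H}+r^{2H}-|t-r|^{2H})$. We take $\ell(t)=\int_0^1\phi(r)R(t,r)\dd r$ for some $\phi\in C_c^\infty((0,1))$. If $H=1/2$, choose $\int r\phi(r)\dd r=1$. Then $\ell$ is smooth and equals $1$ on $[1,\infty)$.

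If $H\ne1/2$, then $r^{2H}$ is not a polynomial, so we can choose $\phi$ with
$$
\int r^{2H}\phi(r)\dd r=2,\qquad\int r^j\phi(r)\dd r=0\quad(0\le j\le M+1).
$$
Then $\ell(t)=1-\frac12\int\phi(r)|t-r|^{2H}\dd r$, which is smooth. For $t\ge2$, Taylor expansion in $r$ gives $\ell(t)-1=O(t^{2H-M-2})$ and $\dot\ell(t)=O(t^{2H-M-3})$. This proves \eqref{eq:ell}.

Let $X=a^{-2H}\int_0^1\phi(r)B_{ar}\dd r$. The homogeneity of $R$ gives
$$
\E[B_tX^\top]=\ell_a(t)I_d,\qquad \E[XX^\top]=a^{-2H}\Big(\int\phi\ell\Big)I_d.
$$
The last variance is positive because $\ell\not\equiv0$. Set $c^{-2}=\int\phi\ell$ and $\xi=\nu^2X$. Then $B-\xi\ell_a$ is uncorrelated with $\xi$, hence independent of it. Finally, $\xi(\theta\ell_a)=\theta c^2\int\phi\ell=\theta$.
\end{proof}

Take $a$ and $s$ as in \eqref{eq:scales}, with $\delta\le1$ and $s\le T$. By \eqref{eq:ell},
\begin{equation}\label{eq:tail}
\int_0^\infty|\dot\ell_a|\le C,\qquad |\ell_a(s)-1|\le\int_s^\infty|\dot\ell_a|\le C(a/s)^M\le C\delta^5.
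\end{equation}
Let $\tau_\theta\omega=\omega+\theta\ell_a$, and let $Z_r(y,\theta)$ solve
\begin{equation}\label{eq:Z}
\dot Z_r=\widehat\sigma(r,Z_r)\,\theta\,\dot\ell_a(r),\qquad Z_0=y.
\end{equation}
The next lemma exchanges a shift of the noise for a displacement of the state.

\begin{lemma}[Shifting the noise]\label{lem:shift}
For $t\in[s,T]$, $y\in\R^n$ and $\theta\in\R^d$, almost surely,
$$
\big|\hV_t(y)\circ\tau_\theta-\hV_t(Z_s(y,\theta))\big|\le K|\theta|\delta^5,
$$
where $K$ does not depend on $y$ or $\theta$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ell}, $\Prob\circ\tau_\theta^{-1}$ has a positive density that is a function of $\xi$, and so is $\F_t$-measurable. The maps $\tau_{\pm\theta}$ preserve every $\F_r$. It follows that $u\mapsto u\circ\tau_\theta$ is a bijection of $\U$, and that
$$
\E[F\mid\F_t]\circ\tau_\theta=\E[F\circ\tau_\theta\mid\F_t]\qquad\text{for }F\in L^2.
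$$
By \ref{R3}, $V_t(x)\circ\tau_\theta$ is therefore the conditional value at $(t,x)$ of the problem with the additional drift $\sigma\theta\dot\ell_a$ on $[t,T]$. By Lemma \ref{lem:path} and \eqref{eq:tail}, this drift changes the pathwise cost of any control by at most $K|\theta|\delta^5$. Hence
$$
|V_t(x)\circ\tau_\theta-V_t(x)|\le K|\theta|\delta^5.
$$
By continuity, this holds almost surely for all $x$ at once. Evaluate it at the point $\Phi_t(y)\circ\tau_\theta$, which equals $\Phi_t(Z_t(y,\theta))$ by \ref{R3}. This gives the claim with $Z_t$ in place of $Z_s$. Finally, $|Z_t-Z_s|\le K|\theta|\delta^5$ by \eqref{eq:tail}, and $\hV_t$ is $K$-Lipschitz.
\end{proof}

\subsection{Smoothing after a short time}

\begin{proposition}\label{prop:smooth}
For each $x_0\in\cO$ there are $\varrho,\delta_0,C>0$ such that
$$
|\Delta_z^k\bV_t(y)|\le C\delta^5\qquad\text{if }\ |y-x_0|\le\varrho/2,\quad |z|=\delta\le\delta_0,\quad \delta^{\gamma_1}\le t\le T.
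$$
\end{proposition}

\begin{proof}
\textbf{Step 1: Resampling.} On an extension of the probability space, let $\xi'$ be a copy of $\xi$ independent of $B$, and set $\Theta=\xi'-\xi$. By Lemma \ref{lem:ell}, $B+\Theta\ell_a$ has the law of $B$. Given $B$, the vector $\Theta$ has density $\theta\mapsto\mathsf n_\nu(\xi+\theta)$, where $\mathsf n_\nu$ is the density of $\mathcal N(0,\nu^2I_d)$. Lemma \ref{lem:shift} and Fubini's theorem give
$$
\bV_t(y)=\E\big[\hV_t(Z_s(y,\Theta))\big]+O(\delta^5).
$$
Let $\varrho\in(0,1)$ be a constant, to be fixed in Step 2. Let $\mathcal G=\{w(0,s)\le\varrho^p\}$, and let $\chi$ be a smooth cutoff supported in $\{|\theta|<\varrho\}$ and equal to $1$ on $\{|\theta|\le\varrho/2\}$. By \ref{R2}, and since $\Theta\sim\mathcal N(0,2\nu^2I_d)$, the event $\mathcal G^c\cup\{|\Theta|>\varrho/2\}$ has probability $O(\delta^q)$ for every $q$. Also $|\hV_t(Z_s(y,\theta))|\le K(1+|\theta|)$ for $|y-x_0|\le1$. Thus, uniformly for $|y-x_0|\le\varrho$,
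\begin{equation}\label{eq:I}
\bV_t(y)=\E[\mathbf 1_{\mathcal G}I(y)]+O(\delta^5),\qquad
I(y):=\int\hV_t(Z_s(y,\theta))\,\chi(\theta)\,\mathsf n_\nu(\xi+\theta)\dd\theta.
\end{equation}

\textbf{Step 2: The map $\theta\mapsto Z_s$ is a submersion.} We work on $\mathcal G$, with $|y-x_0|\le\varrho$ and $|\theta|\le\varrho$. By \ref{R1}, for $r\le s$ each derivative of $\widehat\sigma(r,\cdot)$ has a deterministic bound, and
$$
|\widehat\sigma(r,y')-\sigma(0,x_0)|\le C(\varrho+|y'-x_0|).
$$
Since $\int|\dot\ell_a|\le C$, we have $|Z_r-x_0|\le C\varrho$. Differentiating \eqref{eq:Z} and using Gronwall's lemma bounds each derivative of $Z_s$ in $(y,\theta)$ by a constant independent of $\delta$. The fundamental matrix of the linearization of \eqref{eq:Z} is $I_n+O(\varrho)$, so
$$
\partial_\theta Z_s=\int_0^s(I_n+O(\varrho))\,\widehat\sigma(r,Z_r)\,\dot\ell_a(r)\dd r=\sigma(0,x_0)\,\ell_a(s)+O(\varrho).
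$$
The matrix $\sigma(0,x_0)$ is onto, and $\ell_a(s)\to1$ by \eqref{eq:tail}. For small $\varrho$ and $\delta_0$, the right inverse $A=\partial_\theta Z_s^\top(\partial_\theta Z_s\,\partial_\theta Z_s^\top)^{-1}$ therefore exists. It and its derivatives have deterministic bounds independent of $\delta$.

\textbf{Step 3: Integration by parts.} Put $A_i=A\,\partial_{y_i}Z_s$. For smooth $F$ we have $\partial_{y_i}[F(Z_s)]=A_i\cdot\nabla_\theta[F(Z_s)]$. Hence, for smooth $\psi(y,\theta)$ supported in $\{|\theta|<\varrho\}$,
$$
\partial_{y_i}\int F(Z_s)\,\psi\dd\theta=\int F(Z_s)\,\big(\partial_{y_i}\psi-\operatorname{div}_\theta(A_i\psi)\big)\dd\theta.
$$
By locally uniform approximation, this identity holds for continuous $F$. Apply it $k$ times with $F=\hV_t$. Since $\|\nabla^j\mathsf n_\nu\|_{L^1}\le C_j\nu^{-j}$, we obtain $|\nabla^kI|\le K\nu^{-k}$ on $\mathcal G$. If $k\delta_0<\varrho/2$, then \eqref{eq:I} gives
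$$
|\Delta_z^k\bV_t(y)|\le C(\delta/\nu)^k+C\delta^5\le C\delta^{k(1-H\gamma_2)}+C\delta^5\le C\delta^5.
$$
This is the claim.
\end{proof}

\subsection{The effect of the control on the initial interval}

\begin{proposition}\label{prop:layer}
For $y\in\R^n$, $|z|=\delta\le1$ and $0\le t\le s=\delta^{\gamma_1}\le T$,
$$
\big|\Delta_z(\bV_t-\bV_s)(y)\big|\le C\delta^{\gamma_0}\big(\delta+\delta^{-1}|D_{2\delta}\bV_s(y)|\big).
$$
\end{proposition}

\begin{proof}
Let $\eta^u(y)=Y^u_{t,s}(y)-y$. By \eqref{eq:dpp}, $\bV_t(y)-\bV_s(y)=\inf_u\E\,\Gamma^u(y)$, where
$$
\Gamma^u(y)=\int_t^s\widehat f(r,Y^u_{t,r}(y),u_r)\dd r+\hV_s(y+\eta^u(y))-\hV_s(y).
$$
It suffices to bound $\E|\Delta_z\Gamma^u(y)|$ uniformly in $u$. By Lemma \ref{lem:path}, the integral and $\eta^u$ are bounded by $Ks$ and are $Ks$-Lipschitz in $y$. With $\eta=\eta^u(y)$, it follows that
$$
|\Delta_z\Gamma^u(y)|\le Ks\delta+\big|\Delta_\eta\hV_s(y+z)-\Delta_\eta\hV_s(y)\big|.
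$$
On the event $\{Ks\le\delta^{\gamma_0}\}$ we have $|\eta|\le\delta^{\gamma_0}\le\delta$. The mean value theorem for semiconcave functions then bounds the last term by $\delta^{\gamma_0}\osc_{2\delta}\hV_s(y)$. The complementary event has probability $O(\delta^q)$ for every $q$, and the last term is always at most $K$. Therefore
$$
\E|\Delta_z\Gamma^u(y)|\le C\delta^{1+\gamma_0}+\delta^{\gamma_0}\,\E\big[\osc_{2\delta}\hV_s(y)\big].
$$
By Lemma \ref{lem:osc}, the last expectation is at most $\delta^{-1}D_{2\delta}\bV_s(y)+C\delta$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}(i)]
Fix $x_0\in\cO$. Suppose that for some $\alpha\in[1,2]$,
\begin{equation}\label{eq:ind}
\sup_{t\le T}|D_r\bV_t(y)|\le Cr^\alpha\qquad\text{for $y$ near $x_0$ and small $r$}.
\end{equation}
This holds for $\alpha=1$ by Lipschitz continuity. We claim that, for $y$ near $x_0$ and small $\delta=|z|$,
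\begin{equation}\label{eq:gain}
\sup_{t\le T}|\Delta_z^k\bV_t(y)|\le C\delta^{\alpha+\gamma_0-1}.
\end{equation}
For $t\ge s=\delta^{\gamma_1}$, this follows from Proposition \ref{prop:smooth}. For $t<s$, write $\bV_t=\bV_s+(\bV_t-\bV_s)$. Proposition \ref{prop:smooth} applies to the first term. The $k$-th difference of the second term is a linear combination of its first differences at the points $y+jz$, $0\le j<k$. Each is $O(\delta^{\alpha+\gamma_0-1})$ by Proposition \ref{prop:layer} and \eqref{eq:ind}. This proves \eqref{eq:gain}.

Since $k>5>\alpha+\gamma_0-1$, the functions $\bV_t$ are bounded in $C^\beta$ on a smaller ball, uniformly in $t$, for each $\beta<\alpha+\gamma_0-1$. In particular, \eqref{eq:ind} holds with $\alpha$ replaced by $\min\{2,\alpha+(\gamma_0-1)/2\}$. After finitely many steps it holds with $\alpha=2$. One more step shows that $V=\bV_0$ is $C^\beta$ near $x_0$ for all $\beta<1+\gamma_0$. The exponent $\gamma_0<1/H$ was arbitrary.
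\end{proof}

\section{Proof of the Existence Theorem}\label{sec:ex}

Let Assumptions \ref{A1} and \ref{A2} hold, and fix $x_0\in\cO$. From Theorem \ref{thm:reg} we need only that, for some $r_0>0$,
\begin{equation}\label{eq:C11}
D_rV(x_0)\le Cr^2\qquad(0<r\le r_0).
\end{equation}
We call $u$ $\varepsilon$-optimal if $J(x_0,u)\le V(x_0)+\varepsilon$.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
\textbf{Preliminary step: Minimizers and supergradients.}
Let $\mathcal H(t,y,v,\pi)=\pi\cdot\widehat b(t,y,v)+\widehat f(t,y,v)$. By Assumption \ref{A2}, it has a unique minimizer $\mathsf v(t,y,\pi)$ over $v\in U$, which is progressively measurable, and
\begin{equation}\label{eq:growth}
\mathcal H(t,y,v,\pi)-\mathcal H(t,y,\mathsf v(t,y,\pi),\pi)\ge\tfrac\lambda2|v-\mathsf v(t,y,\pi)|^2.
\end{equation}
Write \eqref{eq:growth} at $(y,\pi)$ and at $(y',\pi')$, each time with $v$ the other minimizer, and add. Since $\widehat b$ is affine and $\nabla_y\widehat f$ is Lipschitz in $v$, we obtain
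\begin{equation}\label{eq:vlip}
|\mathsf v(t,y,\pi)-\mathsf v(t,y',\pi')|\le K\big(|\pi-\pi'|+(1+|\pi|)|y-y'|\big).
\end{equation}

For $u\in\U$, let $y_t=Y^u_{0,t}(x_0)$. Let $\pi_t$ be the limit of the gradients at $y_t$ of standard mollifications of $\hV_t$. The limit exists because $\hV_t$ has one-sided directional derivatives. It defines a progressively measurable process with $\pi_t\in\partial\hV_t(y_t)$ and $|\pi_t|\le K$.

\textbf{Step 1: A nearly optimal control is nearly a feedback.}
We show that every $\varepsilon$-optimal $u$ satisfies
\begin{equation}\label{eq:regret}
\frac\lambda2\,\E\int_0^T|u_t-\mathsf v(t,y_t,\pi_t)|^2\dd t\le\varepsilon.
\end{equation}
Set $v_t=\mathsf v(t,y_t,\pi_t)$, so that $v\in\U$. By \eqref{eq:dpp}, the function
$$
\mathsf m(t)=\E\Big[\int_0^t\widehat f(r,y_r,u_r)\dd r+\hV_t(y_t)\Big]
$$
is nondecreasing, with $\mathsf m(0)=V(x_0)$ and $\mathsf m(T)=J(x_0,u)$. Fix $\delta>0$ and $t\le T-\delta$, and let $\widetilde y_r=Y^v_{t,r}(y_t)$. Then $|\widetilde y_r-y_r|\le K\delta$ on $[t,t+\delta]$. Dynamic programming and semiconcavity give
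\begin{align*}
\E\hV_t(y_t)&\le\E\Big[\int_t^{t+\delta}\widehat f(r,\widetilde y_r,v_r)\dd r+\hV_{t+\delta}(\widetilde y_{t+\delta})\Big]\\
&\le\E\Big[\int_t^{t+\delta}\widehat f(r,y_r,v_r)\dd r+\hV_{t+\delta}(y_{t+\delta})+\pi_{t+\delta}\cdot(\widetilde y_{t+\delta}-y_{t+\delta})\Big]+C\delta^2.
\end{align*}
Moreover, $\widetilde y_{t+\delta}-y_{t+\delta}=\int_t^{t+\delta}(\widehat b(r,y_r,v_r)-\widehat b(r,y_r,u_r))\dd r+O(K\delta^2)$. Therefore
$$
\mathsf m(t+\delta)-\mathsf m(t)\ge\E\int_t^{t+\delta}\big(\mathcal H(r,y_r,u_r,\pi_{t+\delta})-\mathcal H(r,y_r,v_r,\pi_{t+\delta})\big)\dd r-C\delta^2.
$$
Integrate over $t\in[0,T-\delta]$ and divide by $\delta$. The left side is then at most $\mathsf m(T)-\mathsf m(0)\le\varepsilon$. Time translations are continuous in $L^2([0,T]\times\Omega)$. So, as $\delta\to0$, the right side tends to
$$
\E\int_0^T\big(\mathcal H(r,y_r,u_r,\pi_r)-\mathcal H(r,y_r,v_r,\pi_r)\big)\dd r.
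$$
Now \eqref{eq:growth} gives \eqref{eq:regret}.

\textbf{Step 2: Propagation of the second-order bound.}
Let $u$ be $\varepsilon$-optimal. The function $F_t=\hV_t\circ Y^u_{0,t}$ is $K$-semiconcave by Lemma \ref{lem:path}(b). For $y\in\R^n$, consider the remaining loss from using $u$ with initial state $y$:
\begin{align*}
\rho_t(y)&:=\E[\cC_0(y,u)\mid\F_t]-\int_0^t\widehat f(r,Y^u_{0,r}(y),u_r)\dd r-F_t(y)\\
&\phantom{:}=\E[\cC_t(Y^u_{0,t}(y),u)\mid\F_t]-F_t(y).
\end{align*}
The first line and \eqref{eq:dpp} show that $\rho(y)$ is a right-continuous supermartingale. The second line and \eqref{eq:def} show that it is nonnegative. Set
$$
S^r_t=\sum_{i=1}^n\sum_\pm\rho_t(x_0\pm2\sqrt n\,re^i),\qquad Q_r=1+r^{-2}\sup_{t\le T}S_t^r.
$$
We have $\rho_0=J(\cdot,u)-V$, and $J(\cdot,u)$ has a $C$-Lipschitz gradient. Thus \eqref{eq:C11} gives
$$
S_0^r=2n\rho_0(x_0)-D_r[J(\cdot,u)](x_0)+D_rV(x_0)\le2n\varepsilon+Cr^2.
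$$
By the maximal inequality for nonnegative supermartingales,
\begin{equation}\label{eq:Q}
\Prob(Q_r\ge\mu)\le C/\mu\qquad\text{for all }\mu>0,\ \text{ if }\sqrt\varepsilon\le r\le r_0.
\end{equation}
The map $y\mapsto\cC_t(Y^u_{0,t}(y),u)$ has a $K$-Lipschitz gradient, and $\rho_t(x_0)\ge0$. Hence the second formula for $\rho$ gives $D_rF_t(x_0)\le S^r_t+Kr^2$. By right-continuity, this holds almost surely for all $t$. Lemma \ref{lem:osc} yields
\begin{equation}\label{eq:oscF}
\sup_{t\le T}\osc_rF_t(x_0)\le KQ_r\,r.
\end{equation}

\textbf{Step 3: Nearly optimal trajectories do not separate.}
Let $u'$ be another $\varepsilon$-optimal control, with associated processes $y'$ and $\pi'$. Put
$$
\zeta_t=(Y^u_{0,t})^{-1}(y'_t),\qquad e_t=|u_t-\mathsf v(t,y_t,\pi_t)|+|u'_t-\mathsf v(t,y'_t,\pi'_t)|.
$$
Then $\zeta_0=x_0$, and $\E\int_0^Te_t^2\dd t\le C\varepsilon$ by \eqref{eq:regret}. For $s\le t$, the map $Y^u_{0,t}$ sends $\zeta_t$ to $y'_t$ and $\zeta_s$ to $Y^u_{s,t}(y'_s)$. So Lemma \ref{lem:path}(b,c) gives
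\begin{equation}\label{eq:zeta}
|\zeta_t-\zeta_s|\le K\int_s^t|u-u'|.
\end{equation}
By the chain rule, $\nabla Y^u_{0,t}(x_0)^\top\pi_t\in\partial F_t(x_0)$ and $\nabla Y^u_{0,t}(\zeta_t)^\top\pi'_t\in\partial F_t(\zeta_t)$. If $|\zeta_t-x_0|\le r$, then \eqref{eq:oscF} and Lemma \ref{lem:path}(b) give $|\pi_t-\pi'_t|\le KQ_rr$ and $|y_t-y'_t|\le Kr$. By \eqref{eq:vlip},
\begin{equation}\label{eq:du}
|u_t-u'_t|\le KQ_r\,r+e_t\qquad\text{whenever }|\zeta_t-x_0|\le r.
\end{equation}

We control $Q_r$ at each scale but not uniformly in $r$, so Gronwall's lemma is not available. We count the scales that $\zeta$ has to cross instead. Let $L$ be a large integer, $r_j=2^{-j}$, and $\sqrt\varepsilon\le r_{2L}$. Suppose that $\sup_t|\zeta_t-x_0|\ge r_L$, and let $T_j$ be the first time at which $|\zeta_t-x_0|=r_j$. For $L<j\le2L$, apply \eqref{eq:zeta} and \eqref{eq:du} on $[T_{j+1},T_j]$:
$$
\frac{r_j}2\le KQ_{r_j}r_j\,(T_j-T_{j+1})+K\int_0^Te_t\dd t.
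$$
Fix this $K$. Suppose also that $K\le\sqrt L$ and $K\int_0^Te_t\dd t\le r_{2L}/4$. Then $Q_{r_j}(T_j-T_{j+1})\ge1/(4\sqrt L)$. At least half of these $L$ intervals have length at most $2T/L$. Hence at least $L/2$ of the indices satisfy $Q_{r_j}\ge\sqrt L/(8T)$.

By \eqref{eq:Q}, the expected number of such indices is at most $C\sqrt L$. Markov's inequality now gives
$$
\Prob\Big(\sup_t|\zeta_t-x_0|\ge2^{-L}\Big)\le\frac C{\sqrt L}+\Prob(K>\sqrt L)+C\,4^L\sqrt\varepsilon.
$$
Let $\varepsilon\to0$ and then $L\to\infty$. We find that $\sup_t|\zeta_t-x_0|\to0$ in probability as $\varepsilon\to0$, uniformly over pairs of $\varepsilon$-optimal controls.

\textbf{Step 4: Existence, uniqueness and stability.}
Fix $r\le r_0$. For $\varepsilon\le r^2$, \eqref{eq:Q} gives $\Prob(KQ_rr>\sqrt r)\le Cr^{1/4}$. By Step 3 and \eqref{eq:du},
$$
\limsup_{\varepsilon\to0}\ \sup_{u,u'}\ \Prob\Big(\int_0^T|u_t-u'_t|\dd t>(T+1)\sqrt r\Big)\le Cr^{1/4},
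$$
where the supremum is over $\varepsilon$-optimal controls. Since $r$ is arbitrary and $U$ is bounded, the $L^2$ diameter of the set of $\varepsilon$-optimal controls tends to zero with $\varepsilon$. The set $\U$ is closed in $L^2$. The cost $J(x_0,\cdot)$ is continuous on it, by Lemma \ref{lem:path}(c) and dominated convergence. So every minimizing sequence converges to one and the same optimal control $u^*$. This proves (i) and (ii).

\textbf{Step 5: The adjoint and the feedback.}
Take $u=u^*$ and $\varepsilon=0$. By \eqref{eq:Q}, $rQ_r\to0$ almost surely along some sequence $r\to0$. By \eqref{eq:oscF}, almost surely $\partial F_t(x_0)$ is a singleton for all $t$. Hence $\hV_t$ is differentiable at $y_t$, and $V_t$ is differentiable at $x_t^*$. Now \eqref{eq:regret} gives $u^*_t=\mathsf v(t,y_t,\nabla\hV_t(y_t))$, which is (iv).

The nonnegative supermartingale $\rho(x_0)$ starts at zero, so it vanishes. Thus $\hV_t(y_t)=\E[\cC_t(y_t,u^*)\mid\F_t]$. For $z\in\mathbb Q^n$, \eqref{eq:def} and Lemma \ref{lem:path}(b) then give
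$$
\hV_t(y_t+z)-\hV_t(y_t)\le\E[\nabla\cC_t(y_t,u^*)\mid\F_t]\cdot z+K|z|^2.
$$
Therefore $\nabla\hV_t(y_t)=\E[\nabla\cC_t(y_t,u^*)\mid\F_t]$. Multiplying by the $\F_t$-measurable matrix $-\nabla\Phi_t(y_t)^{-\top}$ gives (iii).
\end{proof}

\section{Applications and Examples}\label{sec:app}

\subsection{Terminal constraints}

The problem in \cite{Lew} includes a constraint $\E[h(x_T)]=0$. Let $h:\R^n\to\R^q$ have a bounded Lipschitz gradient. Write $\bar h(u)=\E[h(x_T)]$ for the trajectory of $u$ from $x_0$.

\begin{corollary}[Existence and strong duality]\label{cor:con}
Under the assumptions of Theorem \ref{thm:ex}, suppose that $0$ is an interior point of the convex hull of $\bar h(\U)$. Then \eqref{OCP} with the constraint $\bar h(u)=0$ has exactly one optimal control. For some $\mu^*\in\R^q$, it is the optimal control of the unconstrained problem with terminal cost $g+\mu^*\cdot h$.
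\end{corollary}

\begin{proof}
By Theorem \ref{thm:ex}, $J(x_0,u)+\mu\cdot\bar h(u)$ has a unique minimizer $u^\mu$ for every $\mu$. Let $\mathcal D(\mu)$ be its minimum. Both $J(x_0,\cdot)$ and $\bar h$ are bounded on $\U$. So $\mathcal D$ is Lipschitz, and the interior condition gives $\mathcal D(\mu)\le C-c|\mu|$ for some $c>0$. Let $\mu^*$ maximize $\mathcal D$. For $z\in\R^q$ and $\mu=\mu^*+\delta z$ with $\delta>0$,
$$
\mathcal D(\mu^*)\ge\mathcal D(\mu)\ge\mathcal D(\mu^*)+\delta\,z\cdot\bar h(u^\mu).
$$
As $\delta\to0$, the controls $u^\mu$ are minimizing for the problem with multiplier $\mu^*$. They converge to $u^{\mu^*}$ by Theorem \ref{thm:ex}(ii). Hence $z\cdot\bar h(u^{\mu^*})\le0$ for every $z$, so $u^{\mu^*}$ is feasible. Every feasible $u$ satisfies $J(x_0,u)\ge\mathcal D(\mu^*)=J(x_0,u^{\mu^*})$, with equality only if $u=u^{\mu^*}$.
\end{proof}

\subsection{Sharpness of the exponent}

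The remaining examples have $n=d=m=1$, $U=[-1,1]$, and a diffusion $\sigma(t)$ that is smooth and vanishes near $T$. Define
$$
I^\alpha F(r)=\frac1{\Gamma(\alpha)}\int_r^T(t-r)^{\alpha-1}F(t)\dd t\quad(\alpha>0),\qquad I^\alpha F=-I^{\alpha+1}F'\quad(-1<\alpha\le0).
$$
For $|\alpha|<1$, the operators $I^\alpha$ and $I^{-\alpha}$ are inverse to each other on smooth functions that vanish near $T$. We use the representation \cite[Section 5.1]{Nua}
\begin{equation}\label{eq:MG}
\int_0^T\sigma\dd B=\int_0^T\varphi\dd W,\qquad\varphi(r)=c_H\,r^{1/2-H}\,I^{H-1/2}\big[t^{H-1/2}\sigma(t)\big](r),\qquad c_H\neq0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:reg}(ii)]
\textbf{Step 1: The noise.} Let $T=1$ and $\sigma(0)=1$. If $H>1/2$, require also that $\int_0^1t^{2H-2}\sigma(t)\dd t=0$. We claim that $|\varphi(r)|\le Cr^{H-1/2}$. This is clear for $H=1/2$. Otherwise, $F=t^{H-1/2}\sigma$ satisfies $|F'|\le Ct^{H-3/2}$. For $H<1/2$,
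$$
|I^{H-1/2}F(r)|\le C\int_r^\infty(t-r)^{H-1/2}t^{H-3/2}\dd t=Cr^{2H-1}.
$$
For $H>1/2$, the extra condition means that $\int_0^1t^{H-1/2}F'(t)\dd t=0$, so
$$
|I^{H-1/2}F(r)|\le C\int_0^\infty\big|(t-r)_+^{H-1/2}-t^{H-1/2}\big|\,t^{H-3/2}\dd t=Cr^{2H-1}.
$$
The claim follows. Thus $N_t=\int_0^t\varphi\dd W$ satisfies $\E|N_{2a}|\le C_0a^H$ for some $C_0$. Also $\operatorname{Var}N_t>0$ for all $t>0$. Indeed, for $a\le t$, the variable $\xi$ of Lemma \ref{lem:ell} satisfies $\nu^{-2}\E[N_t\xi]=\int_0^1\sigma\dot\ell_a$, which tends to $1$ as $a\to0$.

\textbf{Step 2: The problem.} Take $f=0$, $g(x)=\sqrt{1+x^2}$ and
$$
b(t,x,v)=v\sum_{j\ge1}\mathbf 1_{[a_j,2a_j]}(t).
$$
The numbers $a_j<a_{j-1}/2$, with $a_0=1$, are chosen inductively. Let $V^j$ be the value function when only the first $j$ intervals are kept. Then $|V-V^j|\le\sum_{i>j}a_i$.

Suppose that $a_1,\dots,a_{j-1}$ are chosen, and let $\mathcal S$ be the union of their intervals. Put
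$$
\Psi(t,x)=\inf_u\E\,g\Big(x+\int_t^1\mathbf 1_{\mathcal S}u\dd r+N_1-N_t\Big).
$$
This function is even, convex, Lipschitz and nonconstant in $x$. For $t\le a_{j-1}$, it is the convolution of $\Psi(a_{j-1},\cdot)$ with a centered Gaussian law of variance $\operatorname{Var}N_{a_{j-1}}-\operatorname{Var}N_t$. So for small $t$, its $x$-derivatives of each order are uniformly bounded, and $\partial_x^2\Psi(t,0)\ge c_j>0$.

\textbf{Step 3: Adding one interval.} Let $a=a_j$ be small, $\psi=\Psi(2a,\cdot)$, and $z=(6C_0+1)a^H$. In this step, constants may depend on $a_1,\dots,a_{j-1}$ but not on $a$. Since $W$ has independent increments,
$$
V^j(x)=\inf_u\E\,\psi\Big(x+N_{2a}+\int_a^{2a}u\dd r\Big),\qquad V^{j-1}(x)=\E\,\psi(x+N_{2a}).
$$
For $|\eta|\le a$ we have $\psi(y+\eta)-\psi(y)=\psi''(0)y\eta+O(a^2+ay^2)$. Also
$$
\inf_u\E\Big[(x+N_{2a})\int_a^{2a}u\dd r\Big]=-a\big(|x|+e(x)\big),\qquad|e(x)|\le C_0a^H.
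$$
Hence, for $|x|\le3z$,
$$
V^j(x)=V^{j-1}(x)-a\psi''(0)\big(|x|+e(x)\big)+O(a^2+a^{1+2H}).
$$
Apply $\Delta_z^6$ at the point $-3z$. For $|x|$ the result is $12z$. For $e$ it is at most $64C_0a^H\le11z$ in absolute value. For $V^{j-1}$ it is $O(a^{6H})=o(a^{1+H})$. Therefore
$$
|\Delta_z^6V^j(-3z)|\ge\tfrac12c_j\,az=c_j'\,z^{1+1/H}
$$
for all small $a$, with $c_j'>0$. Choose $a_j$, with corresponding step $z_j$, so small that the right side is at least $2z_j^{1+1/H+1/j}$. Choose the later $a_i$ so small that $64\sum_{i>j}a_i\le z_j^{1+1/H+1/j}$. Then $|\Delta^6_{z_j}V(-3z_j)|\ge z_j^{1+1/H+1/j}$ for every $j$, and $z_j\to0$. This rules out $V\in C^\beta$ near $0$ for every $\beta>1+1/H$.
\end{proof}

\subsection{Riemann--Liouville noise and positive times}\label{sec:fail}

The Riemann--Liouville process is $\widetilde B_t=\int_0^t(t-r)^{H-1/2}\dd W_r$. It has the same path regularity as fBM, and it also generates the filtration of $W$.

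\begin{proposition}\label{prop:fail}
Let $H\in(1/4,1)$ with $H\neq1/2$. There are scalar problems with additive noise, satisfying Assumptions \ref{A1} and \ref{A2}, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The noise is $\widetilde B$ and $\sigma(0)\ne0$, but $V$ is not differentiable at $0$. From $x_0=0$, the constraint $\E x_T=0$ satisfies the condition of Corollary \ref{cor:con}, but the constrained problem has no optimal control.
\item The noise is $B$ and $\sigma$ has no zero on $[0,1]$, but almost surely $V_1$ is not differentiable everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $b=v$, $f=v^2/2$ and $g(x)=-2\sqrt{\iota^2+x^2}$, where $\iota=1/100$.

(a) Let $T=2$ and $\sigma=I^{1/2-H}\chi$, where $\chi\in C_c^\infty((1,2))$ is nonnegative and not zero. To the left of the support of $\chi$,
$$
\sigma(t)=\frac1{\Gamma(1/2-H)}\int(r-t)^{-1/2-H}\chi(r)\dd r\ne0.
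$$
Integration by parts and the stochastic Fubini theorem give
$$
N:=\int_0^2\sigma\dd\widetilde B=\Gamma(H+\tfrac12)\int_1^2\chi\dd W.
$$
Scale $\chi$ so that $\E|N|\le\iota$. Let $\psi(x)=\inf_u\E[\int_1^2\frac12u^2\dd t+g(x+\int_1^2u\dd t+N)]$. This function is even and Lipschitz, and it lies within $4\iota$ of $\frac12-2(|x|+1)$. Since $N$ is independent of $\F_1$,
$$
V(x)=\min_{|c|\le1}\big\{\tfrac12c^2+\psi(x+c)\big\}.
$$
The bound on $\psi$ shows that every minimizer at $x=0$ has $|c|>3/4$. Let $c$ be a positive one. For $0<x<c$, the choice $c-x$ gives $V(x)\le V(0)-cx+x^2/2$. As $V$ is even, it is not differentiable at $0$.

The controls $u=\pm1$ give $\E x_T=\pm2$, so the condition of Corollary \ref{cor:con} holds. The constrained infimum equals $V(0)$. To see this, take a nearly optimal control $u(W)$ that depends only on the increments of $W$ after time $1$. Use the zero control until a small time $\delta$. Then follow $u(W)$ or $-u(-W)$ according to the sign of $W_\delta$. The terminal state is symmetric, and the cost changes by $O(\delta)$.

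A constrained minimizer would therefore be an unconstrained one. By Jensen's inequality, it is constant in time on $[0,1]$ and equal to a minimizer $c$. This constant is $\F_{0+}$-measurable, hence deterministic. By symmetry, assume that $c>3/4$. Let $X=c+\int_1^2u\dd t\ge-1/4$. Optimality gives
$$
-2\E|X|-4\iota\le\psi(c)\le\tfrac12-2(c+1)+4\iota,
$$
so $\E|X|>1$. Then $\E x_T=\E X=\E|X|-2\E X^->1/2$, which violates the constraint.

(b) Let $T=3$, and let $\chi\in C_c^\infty((2,3))$ be nonnegative and not zero. Put $\sigma=t^{1/2-H}I^{1/2-H}\chi$ on $[1,3]$, and extend it smoothly to $[0,1]$ without zeros. In \eqref{eq:MG}, $\varphi(r)=c_Hr^{1/2-H}\chi(r)$ for $r\ge1$. Hence $\int_1^3\sigma\dd B=\zeta+N$, where $\zeta$ is $\F_1$-measurable and $N=\int_2^3\varphi\dd W$. Scale $\chi$ so that $\E|N|\le\iota$. Then $x\mapsto V_1(x-\zeta)$ is a value function of the form studied in (a). So $V_1$ is not differentiable at $-\zeta$.
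\end{proof}

In (b), Theorem \ref{thm:ex} still applies. The conditional value function has a kink, and the optimal trajectory from any given initial state almost surely avoids it.

\appendix
\section{Proofs of the Background Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Use the partition in \ref{R2}. On each of its intervals, \ref{R1} gives deterministic bounds on the noise flow and its inverse. A composition of at most $N$ such maps moves points by at most $CN$, and its first three derivatives are bounded by $e^{CN}$. This proves (a).

Let $[s,t]$ lie in one interval of the partition. The flow of the state equation on $[s,t]$ is $\Phi_{s,t}$ composed with the flow of the vector field $(\nabla\Phi_{s,r})^{-1}b(r,\Phi_{s,r},u_r)$. By \ref{R1} and Assumption \ref{A1}, this field has a bounded Lipschitz gradient, with deterministic bounds independent of $u$. By Gronwall's lemma, the same holds for the state flow and its inverse on $[s,t]$. Composition gives the bound $e^{CN}$ on arbitrary intervals. Conjugating with $\Phi$ and using (a), we obtain the assertion of (b) for $Y^u$. The assertion for $\cC_t$ follows by the chain rule.

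For (c), take a partition $(r_i)$ of $[s,t]$ with mesh $\delta$, and write
$$
y_t-Y^u_{s,t}(y_s)=\sum_i\Big(Y^u_{r_{i+1},t}(y_{r_{i+1}})-Y^u_{r_{i+1},t}\big(Y^u_{r_i,r_{i+1}}(y_{r_i})\big)\Big).
$$
By (b) and Gronwall's lemma, the $i$-th term is at most $Ke^{K\delta}\int_{r_i}^{r_{i+1}}|e_r|\dd r$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dpp}]
For deterministic $y$, define $\hV_t(y)$ by \eqref{eq:def}. Two controls on $[t,T]$ can be pasted along any event in $\F_t$. So the families in \eqref{eq:def} and \eqref{eq:dpp} are directed downward. Their essential infima are decreasing limits, and they commute with conditional expectations.

The Lipschitz and semiconcavity inequalities for $\cC_t(\cdot,u)$, and the bound $|\cC_t(0,u)|\le K$, are preserved by conditional expectations and infima. The constant becomes $\sup_t\E[K\mid\F_t]$. We choose a version that is Lipschitz in $y$. Then \eqref{eq:def} holds for simple $\F_t$-measurable $\zeta$, and for general $\zeta$ by approximation. To obtain \eqref{eq:dpp}, split the cost at time $s$, condition on $\F_s$, and minimize first over the control on $[s,T]$.

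By \eqref{eq:dpp} and Lemma \ref{lem:path}(a),
$$
\big|\hV_t(y)-\E[\hV_s(y)\mid\F_t]\big|\le(s-t)\,\E[K\mid\F_t].
$$
Hence $\hV_t(y)+\int_0^t\E[K\mid\F_r]\dd r$ is a submartingale with continuous mean, and it has a right-continuous version. Choose such a version for each rational $y$. The Lipschitz and semiconcavity inequalities hold simultaneously for rational $y$ and for $t$ rational or equal to $T$. They extend to all $t$ by right-continuity. Extending in $y$ by continuity gives the required field.
\end{proof}

\end{document}
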